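# The Minimax Divergence Factor for Log-Lipschitz Importance Sampling in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well an importance sampling distribution can be designed from $K$ evaluations of a positive integrand on $[0,1]^d$ whose logarithm has Euclidean Lipschitz constant $\eta$. Quality is measured by the divergence factor of Wang, Polydorides, and Bertsekas, which is one plus the relative variance of a sample. Fix $\eta$ and an integer $k\ge0$, and let $d\to\infty$ with $d^k\ll K\ll d^{k+1}/\log d$. We show that the minimax expected divergence factor converges to
$$\exp\left(\frac{\eta^2}{\pi^2(k+1)}\right).$$
The lower bound covers all adaptive randomized procedures with exact function values. It is approached within any fixed tolerance by piecewise constant distributions whose pieces are learned and whose number of pieces is independent of $d$. By contrast, piecewise constant distributions on a prescribed partition with $e^{o(d)}$ pieces are asymptotically no better than uniform sampling in the worst case. We count evaluations only, and the constants in the upper bound are not explicit.

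## 1 Introduction

We consider the estimation of
$$z=\int_\Omega\nu(\omega)\,d\omega,\qquad \Omega=[0,1]^d,\qquad \nu=e^f,$$
where $f$ belongs to the class $\mathcal F_d$ of functions satisfying $|f(\omega)-f(\bar\omega)|\le\eta\|\omega-\bar\omega\|$. Here $\eta>0$ is fixed and $\|\cdot\|$ is the Euclidean norm. We use a prime for transposition, $E$ for integration over $\Omega$, and $\mathbf E$ for expectation over all random quantities involved.

Importance sampling draws $T$ points from a density $\xi$ and averages the ratios $\nu/\xi$. Its variance is $z^2(D_\xi-1)/T$, where
$$D_\xi=\frac{E[\nu^2/\xi]}{(E\nu)^2}\tag{1}$$
is the *divergence factor* of Wang, Polydorides, and Bertsekas [WPB09]. In their least squares method, the quantities to be estimated are entries of the normal equations. These are sums over index triples, so a kernel on a $d_0$-dimensional domain leads to $d=3d_0$.

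To design $\xi$, they evaluate $\nu$ at trial points and fit a piecewise approximation. For log-Lipschitz $\nu$, their Prop. 1 gives $D_\xi\le e^{2\eta\rho}$ when $\xi$ is constant on cells of radius $\rho$. Comparing volumes shows that $K$ cells must have $\rho\ge K^{-1/d}\sqrt{d/(2\pi e)}$. Thus this guarantee stays bounded in high dimension only if $K\ge d^{(1/2-o(1))d}$.

We ask how far it can be improved when the trial points and the fit are unrestricted. A *design procedure* is a measurable, possibly randomized rule that selects $K$ points one after another, observes the exact value of $\nu$ at each, and returns a positive density $\xi$. Let
$$D^*(d,K)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F_d}\mathbf E[D_\xi],\qquad \sigma_k=\frac{\eta}{\pi\sqrt{k+1}}.$$
Our main result is that for each fixed integer $k\ge0$, as $d\to\infty$,
$$D^*(d,K)\to e^{\sigma_k^2}\qquad\text{if}\qquad \frac K{d^k}\to\infty\quad\text{and}\quad\frac{K\log d}{d^{k+1}}\to0.\tag{2}$$
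For $K=\lfloor d^\kappa\rfloor$ with noninteger $\kappa>0$, the limit is therefore the staircase $\exp\big(\eta^2/(\pi^2\lceil\kappa\rceil)\big)$.

Earlier work on nonparametric sampling distributions [Zha96], [DP21], [AKW26], and on approximating Gibbs densities from function values [HB23], mainly concerns rates in $K$ for fixed dimension. The sample size needed for a given $\xi$ is studied in [CD18] and [BS26]. For Lipschitz tilts of a Gaussian, one can sample from the target with a dimension-free number of evaluations [Til26]. Such a sampler evaluates $\nu$ while it runs, whereas a design procedure must return an explicit density.

The closest results that we know concern mean square approximation. The low-degree method [LMN93] learns low-order Fourier coefficients. Hsu et al. [HSSV21] determine, up to a constant factor in the exponent, how many random features are needed to approximate Lipschitz functions on the cube. Ghorbani et al. [GMMM21] find a staircase in the mean square error of kernel regression. Passing from this setting to Eq. (2) raises two difficulties:

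(a) *The divergence factor depends on exponential moments.* Removing the terms of $f$ that involve at most $k$ variables leaves a remainder of variance at most $\sigma_k^2$. A variance bound does not control the quantity (1).

(b) *The hard integrands need the sharp Lipschitz constant everywhere.* A random polynomial has the right gradient only at typical points. It must be modified nonlinearly elsewhere, and exact values of the modified function could reveal a great deal.

Our contributions are the following:

- A lower bound for all design procedures, which overcomes (b) by masking the modification with a very small random polynomial. The same example shows that piecewise constant fitting on a prescribed partition of subexponential size gives no asymptotic worst-case gain (Section 3).
- A structural result that overcomes (a). Given a bounded number of polynomials with at most $k$ variables per term, $f$ behaves approximately like a $\sigma_k$-Lipschitz function of independent Gaussians. This yields a matching procedure with $O(d^k)$ trial points (Section 4).
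- The limit (2), and its consequences for the number of trial points and the variance of adaptive importance sampling (Section 5).

The polynomial decomposition in Section 4.1 adapts ideas of Kane [Kan17] and of De and Servedio [DS14]; see also [HMP24]. The normal limit is related to de Jong's theorem [deJ90], and we derive it by the gradient argument of Nualart and Ortiz-Latorre [NO08]. The additional step is to carry the Lipschitz bound through the decomposition, gaining a factor $\sqrt{k+1}$.

## 2 Cosine Polynomials and Moment Bounds

For a vector $\alpha$ of $d$ nonnegative integers, let
$$\phi_\alpha(\omega)=\prod_{i:\,\alpha_i\ne0}\sqrt2\cos(\pi\alpha_i\omega_i).$$
These functions form an orthonormal basis of $L^2(\Omega)$, and $-\Delta\phi_\alpha=\pi^2\|\alpha\|^2\phi_\alpha$. The *order* of $\alpha$ is the size of its support. Let $\mathcal P_d(j,\ell)$ be the span of the $\phi_\alpha$ of order at most $j$ with $\|\alpha\|^2\le\ell$. Its dimension is at most $(1+\ell d)^j$.

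The normal derivative of a cosine polynomial $P$ vanishes on the boundary, so for every Lipschitz $h$,
$$E[\nabla h'\nabla P]=-E[h\,\Delta P].\tag{3}$$
Bessel's inequality for the vector fields $\nabla\phi_\alpha/(\pi\|\alpha\|)$ then gives
$$\sum_\alpha\pi^2\|\alpha\|^2\big(E[f\phi_\alpha]\big)^2\le\eta^2,\qquad f\in\mathcal F_d.\tag{4}$$

The cube satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(h^2)\le(2/\pi^2)E\|\nabla h\|^2$ (see [Wei80], [BGL14]). Put $B=e^{\eta^2/\pi^2}$. For $f\in\mathcal F_d$, the standard Herbst argument gives
$$Ee^{t(f-Ef)}\le B^{t^2/2}\quad(t\in\Re),\qquad E\nu^t\le B^{t(t-1)/2}(E\nu)^t\quad(t\ge1).\tag{5}$$
In particular, uniform sampling has $D_\xi\le B=e^{\sigma_0^2}$. Likewise, for a standard Gaussian vector $Z$ and a $\sigma$-Lipschitz $h$,
$$\mathbf Ee^{2h(Z)}\le e^{\sigma^2}\big(\mathbf Ee^{h(Z)}\big)^2.\tag{6}$$
The logarithmic Sobolev inequality also implies hypercontractivity [BGL14]. Thus, with constants independent of $d$,
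$$\|P\|_q\le C(q,\ell)\|P\|_2,\qquad P\in\mathcal P_d(\ell,\ell),\quad 2\le q<\infty.\tag{7}$$

Finally, we use Talagrand's transportation inequality [Tal96]. A distribution with relative entropy $H$ with respect to a standard Gaussian can be coupled with that Gaussian at mean squared distance at most $2H$. The same holds for the uniform distribution on $\Omega$, which is a 1-Lipschitz image of a standard Gaussian.

## 3 Lower Bounds on the Divergence Factor

### 3.1 A Random Integrand

Fix $p=k+1$ and $\delta\in(0,1)$. Constants in this section may depend on $p$, $\delta$, and $\eta$. Write
$$y_i=\sqrt2\cos(\pi\omega_i),\qquad y_S=\prod_{i\in S}y_i,\qquad s=\binom dp.$$
Let $g=(g_S)_{|S|=p}$ be a standard Gaussian vector in $\Re^s$, and define
$$Q=\frac1{\sqrt s}\sum_{|S|=p}g_Sy_S,\qquad W=\pi^2\sum_i(2-y_i^2)Q_i^2+d^{1/4}\sum_iQ_i^4,\tag{8}$$
where $Q_i=\partial Q/\partial y_i$. The first term of $W$ equals $\|\nabla_\omega Q\|^2$. The second will ensure that $W$ varies slowly wherever it is bounded.

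Both $Q$ and $W$ are polynomials in $y$ of degree at most $4p$. Let $N=d^{O(1)}$ be the number of monomials of degree at most $4p$, and list the coefficients of $Q$ and $W$ in a vector $a(g)\in\Re^{2N}$. Equation (8) gives $\mathbf E\|a(g)\|^2\le d^{O(1)}$. Let $\tilde Q,\tilde W$ be the polynomials with coefficient vector
$$a(g)+\tau\bar g,\qquad \tau=\frac1{Nd},\tag{9}$$
where $\bar g$ is an independent standard Gaussian vector.

Put $r=\pi\sqrt p$ and
$$\psi(t)=\frac{\eta}{r+2\delta}\max\big\{-1/\delta,\ \min\{t,1/\delta\}\big\}.$$
Let $\chi$ equal 1 to the left of $(r+\delta/2)^2$, equal 0 to the right of $(r+\delta)^2$, and be linear in between. Our integrand is $\nu=e^f$, with
$$f=\psi(\tilde Q)\,\chi(\tilde W).\tag{10}$$
Note that $f$ is bounded by a deterministic constant.

**Proposition 1** *Let $\omega$ be uniform and independent of $(g,\bar g)$, and let $Z$ be standard normal. As $d\to\infty$:*

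*(a) $f\in\mathcal F_d$ with probability tending to 1.*

*(b) $f(\omega)-\psi(Q(\omega))\to0$ and $v(\omega):=s^{-1}\sum_Sy_S^2\to1$ in probability.*

*(c) For each fixed $t$, both $Ee^{t\psi(Q)}$ and $Ee^{tf}$ converge in probability to $\mathbf Ee^{t\psi(Z)}$.*

**Proof.** (a) Each monomial of degree at most $4p$ is bounded by a constant on $\Omega$, and so is the norm of its gradient. Since $\tau\mathbf E\|\bar g\|_1=O(1/d)$, the differences $\tilde Q-Q$ and $\tilde W-W$, and their gradients, tend to zero uniformly on $\Omega$, in probability.

At fixed unit vectors, the symmetric $p$-linear form associated with $Q$ is Gaussian with variance at most $1/s$. Take a $1/(2p)$-net of the unit sphere in each argument. A union bound over the resulting $e^{O(d)}$ tuples shows that the form has norm $O(d^{(1-p)/2})$ with probability tending to 1. Since $\|y\|\le\sqrt{2d}$, we then have, throughout $\Omega$,
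$$\|\nabla_yQ\|\le C,\qquad\|\nabla_y^2Q\|\le Cd^{-1/2}.$$
Differentiating Eq. (8), and using $\sum_iQ_i^4\le d^{-1/4}W$, we obtain
$$\|\nabla_\omega W\|\le C\Big(\sum_iQ_i^4\Big)^{1/2}+Cd^{-1/4}\le Cd^{-1/8}\big(\sqrt W+1\big).$$

On the set where $\tilde W<(r+\delta)^2$, we therefore have $\|\nabla\tilde W\|=o(1)$ and $\|\nabla\tilde Q\|\le r+\delta+o(1)$, uniformly. Almost everywhere on this set,
$$\|\nabla f\|\le\eta\,\frac{r+\delta}{r+2\delta}+o(1)\le\eta.$$
Outside it $f=0$. As $f$ is Lipschitz and $\Omega$ is convex, (a) follows.

(b) The variable $v$ is a U-statistic with bounded kernel and mean 1, so its variance is $O(1/d)$.

Given $\omega$, the $Q_i$ are centered jointly Gaussian variables, with variances $O(1/d)$ and covariances $O(1/d^2)$. Hence the second term of $W$ has mean $O(d^{-3/4})$, and the first has conditional variance $O(1/d)$. The conditional mean of the first term is
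$$\frac{\pi^2}s\sum_{|S|=p}\ \sum_{i\in S}(2-y_i^2)\,y_{S\setminus\{i\}}^2.$$
This is a U-statistic with bounded kernel and mean $r^2$. Thus $W(\omega)\to r^2$ in probability, so $\chi(\tilde W(\omega))=1$ with probability tending to 1. This proves (b).

(c) Let $\bar\omega$ be a second independent uniform point. Given the two points, $Q(\omega)$ and $Q(\bar\omega)$ are jointly Gaussian. Their variances tend to 1 in probability, and their covariance $s^{-1}\sum_Sy_S\bar y_S$ has second moment $1/s$. They therefore converge in distribution to independent standard normals. It follows that the mean of $Ee^{t\psi(Q)}$ has the stated limit and its variance tends to zero. The claim for $f$ follows from (b) and boundedness. ■

### 3.2 Arbitrary Design Procedures

**Proposition 2** *For every $k\ge0$ and $\epsilon>0$ there are probability distributions $\mu_d$ on $\mathcal F_d$ with the following property. If $f$ is drawn from $\mu_d$, then any sequence of design procedures with $K=o(d^{k+1}/\log d)$ satisfies*
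$$\liminf_{d\to\infty}\mathbf E[D_\xi]\ge e^{\sigma_k^2}-\epsilon.$$

**Proof.** Run the procedure on the function (10), extending its rule arbitrarily to answers inconsistent with $\mathcal F_d$. Let the transcript $\mathcal T$ consist of its random seed and the values of both $\tilde Q$ and $\tilde W$ at its trial points. The transcript determines $\xi$.

These values are $2K$ adaptively chosen linear functionals of the vector (9). After Gram–Schmidt orthogonalization, each one is either redundant or equivalent to an observation
$$O_t=w_t'a(g)+\tau w_t'\bar g,$$
where the unit vector $w_t$ is determined by the past and is orthogonal to its predecessors. Given $g$ and the past, $w_t'\bar g$ is standard normal. The chain rule for mutual information and the maximum entropy property of the Gaussian give
$$I(g;\mathcal T)\le K\log\left(1+\frac{\mathbf E\|a(g)\|^2}{\tau^2}\right)=O(K\log d)=o(s).$$

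Apply Talagrand's inequality to the conditional distribution of $g$ given $\mathcal T$. This produces a standard Gaussian vector $g^\circ$, independent of $\mathcal T$, with $\mathbf E\|g-g^\circ\|^2=o(s)$. Define $Q^\circ$ from $g^\circ$ as in Eq. (8), and let $\omega$ be uniform and independent of everything else. Since the $y_S$ are orthonormal,
$$\mathbf E\big(Q(\omega)-Q^\circ(\omega)\big)^2=s^{-1}\mathbf E\|g-g^\circ\|^2\to0.$$
The variable $Z=Q^\circ(\omega)/\sqrt{v(\omega)}$ is standard normal and independent of $(\omega,\mathcal T)$. By Prop. 1(b), $f(\omega)-\psi(Z)\to0$ in probability.

Let $u=\max\{2-\xi,0\}$. Then $0\le u\le2$, $u\le1/\xi$, and $Eu\ge1$. By boundedness and independence,
$$\mathbf E\big[\nu(\omega)^2u(\omega)\big]=\mathbf E\big[e^{2\psi(Z)}\big]\,\mathbf E[u(\omega)]+o(1)\ge\mathbf Ee^{2\psi(Z)}-o(1).\tag{11}$$
The ratio $\underline D=E[\nu^2u]/(E\nu)^2$ is uniformly bounded and is at most $D_\xi$. Equation (11) and Prop. 1(c) give
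$$\liminf_{d\to\infty}\mathbf E[\underline D]\ge\frac{\mathbf Ee^{2\psi(Z)}}{(\mathbf Ee^{\psi(Z)})^2}.$$

Let $\mu_d$ be the law of $f$ conditioned on $f\in\mathcal F_d$. By Prop. 1(a), this conditioning changes $\mathbf E[\underline D]$ by $o(1)$. Finally, as $\delta\to0$ we have $\psi(Z)\to\sigma_kZ$, with $|\psi(Z)|\le\sigma_k|Z|$. The last ratio thus tends to $e^{\sigma_k^2}$, and it suffices to take $\delta$ small. ■

### 3.3 Prescribed Partitions

For a finite partition $\Pi$ of $\Omega$, let $|A|$ denote the volume of a cell, and put
$$M(A)=E[\nu^2\mathbf 1_A],\qquad S(\Pi)=\sum_{A\in\Pi}\sqrt{|A|\,M(A)}.\tag{12}$$
We ignore cells of volume zero. By the Cauchy–Schwarz inequality, the best density that is constant on the cells is proportional to $\sqrt{M(A)/|A|}$, and its divergence factor is $S(\Pi)^2/z^2$. The next proposition applies even when these optimal constants are supplied for free.

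**Proposition 3** *If $\Pi_d$ has $e^{o(d)}$ cells and does not depend on $f$, then*
$$\sup_{f\in\mathcal F_d}\frac{S(\Pi_d)^2}{z^2}\to e^{\eta^2/\pi^2}.$$

**Proof.** The upper bound follows from Eq. (5). For the lower bound, use the function (10) with $p=1$, and let $\xi$ be its best piecewise constant density.

Let $A(\omega)$ be the cell of a uniform point. The uniform distribution on a cell $A$ has relative entropy $\log(1/|A|)$. Talagrand's inequality, applied in each cell, gives a uniform point $\omega^\circ$, independent of $A(\omega)$, with
$$\mathbf E\|\omega-\omega^\circ\|^2\le2\sum_A|A|\log(1/|A|)=o(d).$$
Take $(\omega,\omega^\circ)$ independent of $(g,\bar g)$. Then
$$\mathbf E\big(Q(\omega)-Q(\omega^\circ)\big)^2\le\frac{2\pi^2}d\,\mathbf E\|\omega-\omega^\circ\|^2\to0.$$
The triple $(g,\bar g,A(\omega))$ determines $\xi(\omega)$ and is independent of $\omega^\circ$. Hence, with $u$ as before,
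$$\mathbf E[\nu(\omega)^2u(\omega)]=\mathbf E\big[(Ee^{2\psi(Q)})\,u(\omega)\big]+o(1)\ge\mathbf Ee^{2\psi(Z)}-o(1),$$
by Prop. 1(b) and (c). The argument following Eq. (11) completes the proof. ■

## 4 Designing the Sampling Distribution with Learned Partitions

Uniform sampling attains the bound for $k=0$, so in this section we fix $k\ge1$.

### 4.1 Primitive Polynomials

To obtain constants independent of dimension, we work with sequences. Fix any sequence of dimensions $d_n$ and a free ultrafilter on the positive integers. In Sections 4.1 and 4.2, limits in $n$ are taken along this ultrafilter.

Let $\mathcal A$ consist of the $L^2$-bounded sequences $P=(P_n)$ with $P_n\in\mathcal P_{d_n}(\ell,\ell)$ for some $\ell$ independent of $n$. Put
$$\langle P,U\rangle=\lim E[P_nU_n],\qquad\|P\|_q=\lim\|P_n\|_q,$$
and identify sequences at $L^2$ distance zero. By Eq. (7), $\mathcal A$ is an algebra. It is also closed under the operation
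$$\nabla P'\nabla U=\tfrac12\big(\Delta(PU)-P\Delta U-U\Delta P\big).\tag{13}$$

Let $H_{j,\lambda}$ consist of the sequences whose terms all have order exactly $j$ and $\|\alpha\|^2=\lambda$. This space is nonzero only if $\lambda\ge j$. It is complete, being an ultraproduct of Hilbert spaces. Every element of $\mathcal A$ is a finite orthogonal sum of elements of these spaces.

For $j\ge2$, we call $Q\in H_{j,\lambda}$ *primitive* if $\langle Q,UV\rangle=0$ for all $U\in H_{i,\lambda_1}$ and $V\in H_{j-i,\lambda_2}$, where $1\le i\le j-1$ and $\lambda_1,\lambda_2$ are arbitrary.

**Proposition 4** *The algebra generated by the elements of order at most $k$ and the primitive elements of order greater than $k$ is dense in $\mathcal A$ in the norm $\|\cdot\|_2$.*

**Proof.** Let $\mathcal B$ be the set of elements of $\mathcal A$ that can be approximated from this algebra in every norm $\|\cdot\|_q$, $q<\infty$. By Hölder's inequality, $\mathcal B$ is an algebra. We show by induction on $j$ that $H_{j,\lambda}\subset\mathcal B$ for all $\lambda$. This is immediate for $j\le k$.

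Let $j>k$, and take $U,V$ as in the definition above. Their product is an element of $H_{j,\lambda_1+\lambda_2}$ plus terms of order less than $j$, which come from overlapping supports. By induction, $UV$ and the lower order terms belong to $\mathcal B$. Hence so does the projection of $UV$ on $H_{j,\lambda}$.

The primitive elements form the orthogonal complement of these projections in $H_{j,\lambda}$. Thus $\mathcal B$ contains an $L^2$-dense subspace of $H_{j,\lambda}$. By Eq. (7), this subspace is dense in every $\|\cdot\|_q$. ■

**Proposition 5** *If $Q\in H_{j,\lambda}$ is primitive and $U\in\mathcal A$ has order at most $j$, then $\nabla Q'\nabla U$ equals, in $\mathcal A$, the constant $\pi^2\lambda\langle Q,U\rangle$.*

**Proof.** By Eq. (3), the stated constant is the mean. It suffices to prove that $\langle\nabla Q'\nabla U,V\rangle=0$ for every $V\in\mathcal A$ with $EV_n=0$. Let $q_\alpha,u_\beta,v_\gamma$ be the coefficients of $Q_n,U_n,V_n$. In the matrices below, an entry indexed by a sum of vectors is defined to be zero unless their supports are disjoint.

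For $1\le i\le j-1$, form the matrix $F_i=(q_{a+b})_{a,b}$, where $a$ has order $i$ and $b$ has order $j-i$. Let $\tau_n$ be the largest operator norm of these matrices. The bilinear form of $F_i$ is the integral of $Q_n$ against a product of polynomials of orders $i$ and $j-i$. Applying primitivity to leading singular vectors shows that $\lim\tau_n=0$.

Equation (13) gives
$$E[(\nabla\phi_\alpha'\nabla\phi_\beta)\phi_\gamma]=\frac{\pi^2}2\big(\|\alpha\|^2+\|\beta\|^2-\|\gamma\|^2\big)E[\phi_\alpha\phi_\beta\phi_\gamma].\tag{14}$$
This vanishes if a coordinate lies in exactly one of the three supports, or in exactly two with different frequencies. Every remaining triple can be written uniquely as
$$\alpha=a+b+e_1,\qquad\beta=a+c+e_2,\qquad\gamma=b+c+e_3,$$
where $e_1,e_2,e_3$ have a common support $J$, and $J$ and the supports of $a,b,c$ are pairwise disjoint. With $e=(e_1,e_2,e_3)$, the value of (14) is
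$$w(a,e)=\frac{\pi^2}2\big(2\|a\|^2+\|e_1\|^2+\|e_2\|^2-\|e_3\|^2\big)E[\phi_{e_1}\phi_{e_2}\phi_{e_3}].$$
We need only consider index vectors of bounded norm, so $w$ is bounded independently of $n$.

For fixed $e$, define
$$X_1=(q_{a+b+e_1})_{a,b},\qquad X_2=\big(w(a,e)u_{a+c+e_2}\big)_{a,c},\qquad X_3=(v_{b+c+e_3})_{b,c}.$$
The contribution of $e$ to $E[(\nabla Q_n'\nabla U_n)V_n]$ is $\mathrm{tr}(X_2'X_1X_3)$. Its absolute value is at most $\|X_1\|\,\|X_2\|_F\|X_3\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. The matrix $X_1$ is a direct sum of blocks, one for each order of $a$. We bound these blocks in two cases.

(i) Suppose $J$ is empty. Terms with $a=0$ vanish because $w=0$. If $b=0$, then $a$ has order $j$, which forces $c=0$ because $U$ has order at most $j$. These terms vanish because $v_0=0$. We may therefore delete the row $a=0$ and the column $b=0$ from $X_1$. The remaining blocks are the matrices $F_i$.

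(ii) Suppose $J$ is nonempty. A block with $a\ne0$ is a submatrix of some $F_i$, with columns indexed by $b+e_1$. A block with $a=0$ and $b\ne0$ is part of row $e_1$ of $F_{|J|}$. A block with $a=b=0$ is a single coefficient of $Q_n$, and hence an entry of $F_1$.

In both cases $\|X_1\|\le\tau_n$. As $e$ varies, each $u_\beta$ and each $v_\gamma$ occurs in a bounded number of matrix entries, since supports and frequencies are bounded. Summing over $e$ with the Cauchy–Schwarz inequality, we get
$$\big|E[(\nabla Q_n'\nabla U_n)V_n]\big|\le C\tau_n\|U_n\|_2\|V_n\|_2\to0.\qquad■$$

### 4.2 Existence of a Good Partition

Let $\mathcal K_d(m)$ be the family of partitions generated by $m$ sets $\{P>0\}$, where each $P\in\mathcal P_d(k,m)$ has rational coefficients. These families are countable and increase with $m$. Each partition has at most $2^m$ cells.

**Proposition 6** *For every $\epsilon>0$ there is $m=m(k,\eta,\epsilon)$ such that, for every $d$ and every $f\in\mathcal F_d$, some $\Pi\in\mathcal K_d(m)$ satisfies*
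$$S(\Pi)\le\big(e^{\sigma_k^2/2}+\epsilon\big)z.\tag{15}$$

**Proof.** Suppose not. Then for each $n$ there are $d_n$ and $f_n\in\mathcal F_{d_n}$ such that Eq. (15) fails throughout $\mathcal K_{d_n}(n)$. We may assume that $Ef_n=0$.

Fix $\delta\in(0,1)$. By Eq. (4) and Prop. 4, there are finite lists $P=(P^l)$ and $Q=(Q^i)$, and a polynomial $\Psi$, such that
$$\lim\|f_n-\Psi(P_n,Q_n)\|_2\le\delta.\tag{16}$$
Here each $P^l$ has order at most $k$, and each $Q^i\in H_{j_i,\lambda_i}$ is primitive with $\lambda_i\ge j_i\ge k+1$. After orthogonalizing within each $H_{j,\lambda}$, we may take the $Q^i$ to be orthonormal. By Prop. 5,
$$(\nabla Q^i)'\nabla P^l=0,\qquad(\nabla Q^i)'\nabla Q^l=\pi^2\lambda_i\mathbf 1_{\{i=l\}}.\tag{17}$$

Let $(F,Y,Z)$ be the limit in distribution of $(f_n,P_n,Q_n)$ evaluated at a uniform point. It exists by tightness. Equations (5) and (7) supply the uniform integrability needed for the limits below.

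We first identify the law of $Z$. Let $\varphi(y,\zeta)$ be a bounded smooth function with bounded first derivatives. Apply Eq. (3) to $\varphi(P_n,Q_n)$ and $Q_n^i$, and use Eq. (17). In the limit,
$$\mathbf E[Z_i\varphi(Y,Z)]=\mathbf E[\partial_{\zeta_i}\varphi(Y,Z)].$$
Taking complex exponentials for $\varphi$, we see that the joint characteristic function $\Phi(x,t)$ of $(Y,Z)$ satisfies $\partial\Phi/\partial t_i=-t_i\Phi$. Hence $Z$ is standard Gaussian and independent of $Y$.

Next we transfer the Lipschitz bound. For a unit vector $w$, let
$$V_n=\sum_i\frac{w_i}{\pi^2\lambda_i}\nabla Q_n^i.$$
By Eq. (17), $\|V_n\|^2$ converges in $L^2$ to the constant
$$\sum_i\frac{w_i^2}{\pi^2\lambda_i}\le\frac1{\pi^2(k+1)}.$$
Apply Eq. (3) to $f_n\varphi(P_n,Q_n)$ and $Q^i_n$, and sum with weights $w_i/(\pi^2\lambda_i)$. Writing $\partial_w$ for the derivative in $\zeta$ along $w$, we obtain
$$\big|\mathbf E[F\,(w'Z\,\varphi-\partial_w\varphi)]\big|=\lim\big|E[\varphi(P_n,Q_n)\nabla f_n'V_n]\big|\le\sigma_k\,\mathbf E|\varphi(Y,Z)|.\tag{18}$$

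Let $h(Y,Z)=\mathbf E[F\mid Y,Z]$, and let $\gamma$ be the density of $Z$. In Eq. (18), take $\varphi=\varphi_1(y)\varphi_2(\zeta)/\gamma(\zeta)$, with $\varphi_1,\varphi_2$ smooth and compactly supported. Since $\varphi_1$ is arbitrary, for almost every value $y$ of $Y$,
$$\Big|\int h(y,\zeta)\,\partial_w\varphi_2(\zeta)\,d\zeta\Big|\le\sigma_k\int|\varphi_2(\zeta)|\,d\zeta.$$
Using countable dense families of $w$ and $\varphi_2$, we may choose one exceptional set for all of them. Thus every weak directional derivative of $h(y,\cdot)$ is bounded by $\sigma_k$, and $h(y,\cdot)$ has a $\sigma_k$-Lipschitz version. By Eq. (6) and Jensen's inequality,
$$\mathbf E\sqrt{\mathbf E[e^{2h}\mid Y]}\le e^{\sigma_k^2/2}\,\mathbf Ee^h\le e^{\sigma_k^2/2}\,\mathbf Ee^F.$$

We now replace $h$ by $F$. Equation (16) implies $\|F-h\|_2\le\delta$. By Eq. (5) and Jensen's inequality, the norms $\|F-h\|_8$, $\|e^F\|_4$, and $\|e^h\|_4$ are bounded in terms of $\eta$ alone. Interpolating between $L^2$ and $L^8$, we get
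$$\|e^F-e^h\|_2\le\|F-h\|_4\big(\|e^F\|_4+\|e^h\|_4\big)\le C_\eta\delta^{1/3}.$$
The conditional Minkowski inequality then yields
$$\mathbf E\sqrt{\mathbf E[e^{2F}\mid Y]}\le e^{\sigma_k^2/2}\,\mathbf Ee^F+C_\eta\delta^{1/3}.\tag{19}$$

Finally, we discretize $Y$. Use events $\{Y_l>t\}$, with $t$ in a countable dense set that contains no atom of any $Y_l$. By martingale convergence, finitely many of these events generate a field $\mathcal G$ such that replacing $Y$ by $\mathcal G$ increases the left side of Eq. (19) by at most $\delta$.

Let $\Pi_n$ be generated by the corresponding sets $\{P_n^l-t>0\}$, with each polynomial perturbed by at most $1/n$ in supremum norm to make its coefficients rational. Then $\Pi_n\in\mathcal K_{d_n}(m)$ for a fixed $m$. The limiting cell boundaries have probability zero, so
$$\lim S(\Pi_n)=\mathbf E\sqrt{\mathbf E[e^{2F}\mid\mathcal G]}\le e^{\sigma_k^2/2}\lim Ee^{f_n}+C_\eta\delta^{1/3}+\delta.$$
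Take $\delta$ so small that $C_\eta\delta^{1/3}+\delta<\epsilon$. Since $Ee^{f_n}\ge1$, the partition $\Pi_n$ satisfies Eq. (15) for some $n\ge m$. This is a contradiction. ■

### 4.3 Finding the Partition from Trial Points

Given $m$ and $\delta,\theta\in(0,1)$, we use the following procedure.

(i) Draw independent uniform trial points $\bar\omega_1,\dots,\bar\omega_K$, and put
$$\hat M(A)=\frac1K\sum_{t=1}^K\nu(\bar\omega_t)^2\mathbf 1_A(\bar\omega_t),\qquad\tilde M(A)=\hat M(A)+\delta\hat M(\Omega).$$

(ii) Define $\tilde S$ by Eq. (12) with $\tilde M$ in place of $M$. In a fixed enumeration of $\mathcal K_d(m)$, select the first $\Pi$ for which $\tilde S(\Pi)$ is within a factor $1+\delta$ of its infimum, which is positive.

(iii) On each cell $A\in\Pi$, set
$$\xi=(1-\theta)\frac{\sqrt{\tilde M(A)/|A|}}{\tilde S(\Pi)}+\theta.$$

The last term is the defensive component of Hesterberg [Hes95].

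**Proposition 7** *For every $\epsilon>0$ there are $m,\delta,\theta$, and $C$, depending only on $k,\eta,\epsilon$, such that for every $d$, every $f\in\mathcal F_d$, and every $K\ge Cd^k$, the procedure satisfies*
$$\mathbf E[D_\xi]\le e^{\sigma_k^2}+\epsilon.$$

**Proof.** The procedure is invariant under scaling of $\nu$, so assume that $z=1$. By Eq. (5), $1\le M(\Omega)\le B$ and $E\nu^4\le B^6$.

Let $R$ be the supremum of $|\hat M(A)-M(A)|$ over all cells of all partitions in $\mathcal K_d(m)$; these include $\Omega$. The sets $\{P>0\}$ with $P\in\mathcal P_d(k,m)$ have VC dimension at most $N=(1+md)^k$. By Sauer's lemma, the cells cut out at most $\Gamma=\big(2(eK/N)^N\big)^m$ subsets of any $K\ge N$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums (see [BLM13]) give
$$\mathbf E[R]\le2B^3\sqrt{\frac{2\log(2\Gamma)}K}.\tag{20}$$
For fixed $m$, this tends to zero as $K/N\to\infty$, uniformly in $d$ and $f$.

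On the event $R\le\delta/2$, every cell satisfies
$$M(A)\le\tilde M(A)\le M(A)+\delta(B+1).$$
The left inequality implies $D_\xi\le\tilde S(\Pi)^2/(1-\theta)$. The right inequality implies $\tilde S\le S+\sqrt{2^m\delta(B+1)}$ throughout $\mathcal K_d(m)$. Outside this event we still have $D_\xi\le B/\theta$.

Choose $m$ from Prop. 6 with tolerance $\theta$. By Markov's inequality,
$$\mathbf E[D_\xi]\le\frac{(1+\delta)^2}{1-\theta}\Big(e^{\sigma_k^2/2}+\theta+\sqrt{2^m\delta(B+1)}\Big)^2+\frac{2B}{\theta\delta}\,\mathbf E[R].$$
The result follows by taking first $\theta$ small, then $\delta$ small, and then $C$ large [cf. Eq. (20)]. ■

## 5 The Minimax Divergence Factor and Variance

We now combine the two bounds. We also allow the sampling distribution to change during the simulation. An *adaptive scheme with budget $L$* fixes $K$ and $T$ with $K+T\le L$, evaluates $\nu$ at $K$ trial points, and returns
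$$\hat z=\frac1T\sum_{t=1}^T\frac{\nu(\omega_t)}{\xi_t(\omega_t)}.$$
Here $\omega_t$ is drawn from a positive density $\xi_t$ that may depend on all earlier evaluations. The two-stage method of [WPB09] corresponds to a single density $\xi_t=\xi$.

**Proposition 8** *Fix $\eta>0$ and an integer $k\ge0$, and let $d\to\infty$.*

*(a) If $K/d^k\to\infty$ and $K\log d/d^{k+1}\to0$, then $D^*(d,K)\to e^{\sigma_k^2}$.*

*(b) Let $k\ge1$ and $e^{\sigma_k^2}<\bar D<e^{\sigma_{k-1}^2}$. There are $c,C>0$, independent of $d$, such that for all large $d$ the least $K$ with $D^*(d,K)\le\bar D$ lies between $cd^k/\log d$ and $Cd^k$.*

*(c) If $L/d^k\to\infty$ and $L\log d/d^{k+1}\to0$, then the infimum over adaptive schemes with budget $L$ satisfies*
$$\inf\ \sup_{f\in\mathcal F_d}\mathbf E\Big(\frac{\hat z}z-1\Big)^2=\frac{e^{\sigma_k^2}-1+o(1)}L.$$
*A two-stage scheme attains this asymptotic value.*

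**Proof.** (a) Combine Prop. 2 with Prop. 7, or with Eq. (5) when $k=0$.

(b) The upper bound is Prop. 7. If the lower bound failed, the least $K$ would be $o(d^k/\log d)$ along a subsequence. This contradicts Prop. 2 with $k-1$ in place of $k$.

(c) The errors of successive samples are martingale differences, so
$$\mathbf E\Big(\frac{\hat z}z-1\Big)^2=\frac1{T^2}\sum_{t=1}^T\big(\mathbf E[D_{\xi_t}]-1\big).$$
Each $\xi_t$ is the output of a design procedure with at most $L$ trial points. The distribution $\mu_d$ of Prop. 2 does not depend on the procedure. We may therefore average over $\mu_d$ and apply that proposition to the smallest summand for each $d$. Since $T\le L$, this gives the lower bound. For the upper bound, use (a) with $K=\lceil\sqrt{Ld^k}\,\rceil=o(L)$ and $T=L-K$. ■

The sums in [WPB09] are finite, and part (a) also holds for sums over the midpoints of $n^d$ equal subcubes, provided $n/\sqrt d\to\infty$. To see this, extend $\log\nu$ to $\Omega$ with the same Lipschitz constant. Then $\nu$ varies by a factor $1+o(1)$ within each subcube.

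For the lower bound, spread each grid probability uniformly over its subcube. For the upper bound, evaluate $\nu$ at the nearest midpoints, which changes every $\hat M(A)$ by a factor $1+o(1)$. Then give each midpoint the $\xi$-mass of its subcube. By Jensen's inequality, this averaging does not increase the integral of $1/\xi$ over any subcube.

## 6 Conclusion

For log-Lipschitz integrands on the cube, with $\eta$ fixed and $d\to\infty$, we have found the limiting minimax divergence factor for $K=d^\kappa$ trial points at every noninteger $\kappa>0$. Two features of the design in [WPB09] lose nothing in this limit: a single pilot stage suffices, and so do piecewise constant distributions. The partition, however, must be learned if it is to have subexponential size and improve on uniform sampling.

Several questions remain open. We have not determined the transition for $K$ between the orders $d^k/\log d$ and $d^k$, or the behavior when $\eta$ grows with $d$. The compactness proof of Prop. 6 gives no explicit bound on the number of cells, so our results give no numerical guidance for the low-dimensional examples of [WPB09]. We also do not know whether a nearly optimal partition can be found in polynomial time.
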